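# Distributional Learning of Almost Linear Tree Grammars with Unbounded Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that tree-generating almost linear second-order ACGs with the finite kernel or finite context property are identifiable in the limit from positive data and membership queries, with polynomial update time. The types of nonterminals, the arity of rules and the cardinality of characterizing sets are bounded in advance, but copying is not bounded on either side. The proof rests on an extraction theorem for arbitrary tree languages. If a nonerasing tree context with $r$ variables occurs in a language, then a context equivalent to it in that language appears in a list computed in polynomial time from at most $r+1$ suitable examples. The number $r+1$ is optimal.

## 1 Introduction

Distributional learning [1,13] infers a grammar from the way substructures combine with contexts. The learner extracts both from positive examples and asks a membership oracle which combinations belong to the target language. A *primal* learner names each nonterminal by at most $m$ substructures and tests rules against contexts. A *dual* learner exchanges the two roles. Their targets are the grammars with the *finite kernel property* and the *finite context property*, respectively.

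Copying obstructs the extraction step. From a tree with $q$ leaves labeled $a$, one obtains $2^q-1$ tree contexts by turning some of these leaves into a variable. Earlier work avoids this explosion by restricting the objects available to the learner [3,15] (see [16] for a general account), or by choosing special grammars for which exact extraction remains polynomial [2]. Later extensions of the method, such as [8,9], concern context-free string languages, where the difficulty does not arise.

The closest work is that of Kanazawa and Yoshinaka [7] on almost linear second-order abstract categorial grammars (ACGs), a formalism that properly extends IO context-free tree grammars. They give a primal learner for grammars whose contexts copy at most $k$ times, and a dual learner for grammars whose substructures do. Both learners also require the rules and the characterizing sets to copy at most $k$ times, and the degree of their running time grows with $k$.

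In this paper, we remove all these bounds on copying. A learner does not need the actual terms of the target grammar, only terms that the target language cannot distinguish from them. We show that such substitutes can be listed in polynomial time if several examples are used together. Recovering a pattern from several instances is an old idea [12], but here the instances in the language may leave exponentially many candidates, and not every candidate is a safe substitute. The key observation is that an unsafe candidate is always exposed by a positive example. If the unsafe candidate is suitably chosen, this example also tells us a new instance of a safe one. For a tree context with $r$ variables the process ends after at most $r+1$ examples (Theorem 1), and $r$ examples do not suffice for any polynomial extractor (Proposition 1).

We obtain a single learner for almost linear ACGs in which each nonterminal is characterized by at most $m$ substructures or by at most $m$ contexts (Theorem 2). As in [7], we fix $m$, the types of nonterminals and the maximal arity of rules. These alone determine the degree of the update time. The learnable class contains both classes of [7]. For suitable parameters it also contains a language that has no grammar with bounded copying on either side and is not an IO context-free tree language (Theorem 3).

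Polynomial update time by itself can be achieved by postponing work [11], so we also bound the data. A constant number of examples supplies each term needed from the target grammar. A constant number of examples removes each wrong rule, and these are no larger than the smallest refutation of that rule.

## 2 Almost Linear Terms and Grammars

### 2.1 Terms and Profiles

Fix a finite ranked alphabet $\Delta$, and regard a symbol of rank $r$ as a constant of type $o^r\to o$. We identify a simply typed λ-term with its η-long β-normal form. The closed terms of type $o$ are thus the trees. We write $|T|$ for the number of nodes of a tree, and $\|D\|$ for the total size of a finite set of trees.

A term is *almost linear* [5,6] if each abstraction binds at least one variable occurrence, and exactly one unless the variable has type $o$. Let $\mathrm{AL}^\alpha$ be the set of normal forms of closed almost linear terms of type $\alpha$. These sets are closed under application. Let $d(\alpha)$ be the number of occurrences of $o$ in $\alpha$.

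An *$r$-pattern*, or nonerasing tree context, is a first-order term $t$ over $\Delta\cup\{x_1,\dots,x_r\}$ in which every $x_j$ occurs. We identify it with $\lambda x_1\dots x_r.t$. For a tuple $\bar u$ of $r$ trees, the tree $t(\bar u)$ is an *instance* of $t$.

We use two facts from Kanazawa and Yoshinaka [7].

**Fact 1** ([7, Sect. 2.2]). *Every $M\in\mathrm{AL}^\alpha$ has a canonical decomposition $M=M^\circ t_1\dots t_l$. The* container *$M^\circ$ is a constant-free member of $\mathrm{AL}$. The* stored tree contexts *$t_i$ are the patterns formed by the maximal connected blocks of constants in $M$. We have $l\le d(\alpha)$, and each $t_i$ has fewer than $d(\alpha)$ variables. Only finitely many containers arise for each $\alpha$.*

Fix $k\ge1$. The ($k$-threshold) *profile* $\mathrm{prof}(M)$ records $M^\circ$ and the number of occurrences of each variable in each $t_i$, with numbers above $k$ replaced by $\infty$. The term is *$k$-bounded* if $\infty$ does not appear. Our learner allows all profiles, so $k$ only sets how finely it can classify terms.

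**Fact 2** ([7, Lemmas 5–7]). *Each type has finitely many profiles. The profile of $NM_1\dots M_j$ is determined by, and computable from, the profiles of $N,M_1,\dots,M_j$.*

In [7] the term $N$ is held fixed. The version above follows by applying that statement to $\lambda wy_1\dots y_j.wy_1\dots y_j$.

Consider an applicative expression made of boundedly many members of $\mathrm{AL}$, with types from a fixed finite set. Replace their stored tree contexts by fresh variables and normalize. We call the result the *skeleton* of the expression. By Fact 1 there are only finitely many skeletons. The normal form of the expression is obtained by substituting the patterns back into its skeleton, so it has polynomial size and is computable in polynomial time.

### 2.2 Grammars

We write almost linear second-order ACGs in rule notation. A grammar $\mathscr G$ has finitely many typed nonterminals, some of which are *initial* and have type $o$. It has finitely many rules
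$$p_0\leftarrow R(p_1,\dots,p_j),\qquad R\in\mathrm{AL}^{\alpha_1\to\dots\to\alpha_j\to\alpha_0},$$
where $\alpha_i$ is the type of $p_i$.

The sets $\mathcal S(\mathscr G,p)$ of *substructures* and $\mathcal C(\mathscr G,p)$ of *contexts* are the least sets satisfying the following conditions.

- $\lambda y.y\in\mathcal C(\mathscr G,s)$ for each initial $s$.
- For each rule, if $S_h\in\mathcal S(\mathscr G,p_h)$ for $1\le h\le j$, then $RS_1\dots S_j\in\mathcal S(\mathscr G,p_0)$.
- For each rule, if $Q\in\mathcal C(\mathscr G,p_0)$ and $S_h\in\mathcal S(\mathscr G,p_h)$ for $h\neq i$, then $\mathcal C(\mathscr G,p_i)$ contains
$$\lambda x.\,Q(RS_1\dots S_{i-1}\,x\,S_{i+1}\dots S_j).\tag{1}$$

The language $\mathcal O(\mathscr G)$ is the union of the sets $\mathcal S(\mathscr G,s)$ over initial $s$. We assume that target languages are nonempty and that target grammars have no useless rules or nonterminals. A grammar is *substructure-$k$-bounded* if all its substructures are $k$-bounded, and *context-$k$-bounded* if all its contexts are.

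For a finite set $\Omega\ni o$ of types, let $\mathbb G(\Omega,n)$ be the class of grammars with nonterminal types in $\Omega$ and with $j\le n$ in every rule.

**Fact 3** ([6]; see [7, Sect. 4]). *For fixed $\Omega$ and $n$, given $\mathscr G\in\mathbb G(\Omega,n)$ and a tree $T$, one can decide in polynomial time whether $T\in\mathcal O(\mathscr G)$.*

This requires no bound on copying in the rules. In the Datalog translation of a rule, only boundedly many variables occur in intensional atoms. Once they are assigned subtrees of $T$, the other atoms are checked by top-down matching.

## 3 Extraction of Tree Contexts from Several Trees

Throughout this section, $L$ is an arbitrary set of trees. An *$L$-subtree* is a subtree of a member of $L$.

### 3.1 Patterns up to Equivalence

**Definition 1.** For $r$-patterns $s,t$, write $s\sim_L t$ if $s(\bar u)=t(\bar u)$ whenever at least one of $s(\bar u),t(\bar u)$ is an $L$-subtree.

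This is an equivalence relation. We shall extract a representative of every class whose members have an $L$-subtree as an instance. The number of examples needed is controlled by a standard consequence of first-order unification (cf. [10]).

**Lemma 1.** *Let $\bar u^1,\dots,\bar u^c$ be $r$-tuples of trees. Suppose that for each $h=2,\dots,c$ there are terms $t_h,t'_h$ in $x_1,\dots,x_r$ that agree on $\bar u^1,\dots,\bar u^{h-1}$ and differ on $\bar u^h$. Then $c\le r+1$.*

*Proof.* The tuple $\bar u^h$ solves the system $U_h=\{t_i=t'_i\mid h<i\le c\}$. We construct a most general unifier $\theta_h$ of $U_h$ by descending induction, starting from the identity $\theta_c$.

Let $h\geq 2$. The terms $t_h\theta_h$ and $t'_h\theta_h$ are unifiable, since $U_{h-1}$ has a solution. They are distinct, since $\bar u^h$ is an instance of $\theta_h$ that separates $t_h$ from $t'_h$. An idempotent most general unifier of them therefore eliminates at least one of their variables and introduces no new one. Let $\theta_{h-1}$ be $\theta_h$ followed by this unifier.

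The number of variables in $x_1\theta_h,\dots,x_r\theta_h$ starts at $r$ and falls at each of the $c-1$ steps. ∎

In the rest of this subsection we write terms in Polish notation, as words. For any word $w$ over $\Delta\cup\{x_1,\dots,x_r\}$, let $w(\bar u)$ result from replacing each $x_j$ by $u_j$.

If $w(\bar u)$ is a tree, then $w$ is a well-formed term. To see this, give a symbol of rank $i$ the weight $i-1$, and variables the weight $-1$. Terms are exactly the words of weight $-1$ whose proper prefixes have nonnegative weight. Substitution preserves weights and sends proper prefixes to proper prefixes.

The *signature* $\mathrm{sg}(w)$ consists of the number of occurrences of each variable in $w$ and the order in which the variables first occur. Words of length at most $\ell$ have at most $r!\,(\ell+1)^r$ signatures, and $\mathrm{sg}(ww')$ is determined by $\mathrm{sg}(w)$ and $\mathrm{sg}(w')$.

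**Tables.** A *table* is a list $E=((\bar u^1,v^1),\dots,(\bar u^c,v^c))$ with $c\geq 1$, where each $\bar u^h$ is an $r$-tuple of trees and each $v^h$ is a tree. A word $w$ *solves* $E$ if $w(\bar u^h)=v^h$ for all $h$. A *cut* is a tuple $\kappa=(y^1,\dots,y^c)$ in which $y^h$ is a suffix of $v^h$. A word $z$ *fits* $(\kappa,\sigma)$ if $\mathrm{sg}(z)=\sigma$ and $z(\bar u^h)=y^h$ for all $h$.

We select one fitting word for every pair $(\kappa,\sigma)$ that has one, by dynamic programming on $|y^1|$. The empty word fits only the empty cut with the empty signature. A word $bz'$ with first letter $b$ fits $(\kappa,\sigma)$ exactly when both of the following hold:

- each $y^h$ has the form $b(\bar u^h)\,y'^h$;
- $z'$ fits $((y'^1,\dots,y'^c),\sigma')$ for some $\sigma'$ that yields $\sigma$ when $b$ is prefixed.

So it suffices to try all $b$ and $\sigma'$ in a fixed order, using the words already selected. Let $Z(E)$ be the set of selected words. Each has length at most $|v^1|$. For fixed $r$ and $c$, there are polynomially many pairs $(\kappa,\sigma)$, and $Z(E)$ is computed in polynomial time.

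**The extractor.** For a finite set $D$ of trees, define sets of tables $\mathcal E_1(D),\dots,\mathcal E_{r+1}(D)$ as follows.

- $\mathcal E_1(D)$ consists of the one-row tables $((\bar u,v))$ whose entries are $D$-subtrees.
- $\mathcal E_{c+1}(D)$ consists of the tables obtained by appending to some $E\in\mathcal E_c(D)$ a row
$$\bigl(\bar u,\ y\cdot(bz)(\bar u)\bigr).\tag{2}$$
Here $\bar u$ is a tuple of $D$-subtrees, $y$ is a possibly empty factor of a word in $D$, $b$ is a letter or variable, and $z\in Z(E)$. The second entry of the row must be a tree.

Let $\mathrm{Pat}_r(D)$ be the set of $r$-patterns that belong to $Z(E)$ for some $E\in\mathcal E_1(D)\cup\dots\cup\mathcal E_{r+1}(D)$. This set is monotone in $D$. All table entries have length $O(\|D\|^2)$, and each of the $r+1$ rounds multiplies the number of tables by a polynomial. Hence $\mathrm{Pat}_r(D)$ is computable in polynomial time for fixed $r$.

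**Theorem 1.** *Let $L$ be any set of trees, and let $t$ be an $r$-pattern some instance of which is an $L$-subtree. There are $D\subseteq L$ with $|D|\le r+1$ and $t'\in\mathrm{Pat}_r(D)$ such that $t'\sim_L t$, $\mathrm{sg}(t')=\mathrm{sg}(t)$ and $|t'|=|t|$.*

*Proof.* We maintain a set $D\subseteq L$ with $|D|\le c$, a table $E\in\mathcal E_c(D)$, and a pattern $s$ such that
$$s\text{ solves }E,\qquad s\sim_L t,\qquad \mathrm{sg}(s)=\mathrm{sg}(t).$$
The argument tuples of $E$ will always satisfy the hypothesis of Lemma 1. Initially $c=1$, $s=t$ and $E=((\bar u^1,t(\bar u^1)))$, where $D$ consists of one tree of $L$ containing an instance $t(\bar u^1)$.

Write $s=b_1\dots b_\ell$. For $0\le i\le\ell$, the suffix $b_{i+1}\dots b_\ell$ fits a pair $(\kappa_i,\sigma_i)$. Let $z_i\in Z(E)$ be the word selected for this pair, and put
$$s_i=b_1\dots b_i\,z_i .$$
Each $s_i$ solves $E$ and has the signature of $t$, so it is an $r$-pattern. Since $s_\ell=s$, there is a least $i$ with $s_i\sim_L t$. If $i=0$, then $s_0=z_0\in\mathrm{Pat}_r(D)$, and we stop with $t'=s_0$.

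Suppose $i>0$. Then $s_{i-1}\not\sim_L s_i$. So there is a tuple $\bar u$ such that $s_{i-1}(\bar u)\ne s_i(\bar u)$ and one of these two trees is a subtree of some $T\in L$. The patterns $s_{i-1}$ and $s_i$ agree on all argument tuples of $E$ and differ on $\bar u$. Appending $\bar u$ therefore preserves the hypothesis of Lemma 1, and $c+1\le r+1$.

Whichever of the two instances lies in $T$, every $u_j$ is a subtree of $T$, because both patterns contain every variable. Moreover $y=(b_1\dots b_{i-1})(\bar u)$ is a prefix of both instances, so it is a factor of $T$. Thus
$$s_i(\bar u)=y\cdot(b_iz_i)(\bar u),$$
and the row $(\bar u,s_i(\bar u))$ has the form (2) over $D\cup\{T\}$. Append this row to $E$, add $T$ to $D$, and replace $s$ by $s_i$. The invariant now holds for $c+1$.

Since $c$ never exceeds $r+1$, the process stops. Finally, $t'$ and $t$ have the same variable counts and the same value on $\bar u^1$, so they have the same length. ∎

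The number of examples cannot be reduced, whatever extractor is used.

**Proposition 1.** *Let $r\ge1$, and let $\Delta$ contain a binary symbol and two nullary symbols $a,b$. Let $P$ map finite sets of trees to finite sets of $r$-patterns. Suppose that for all $L$ and $t$ as in Theorem 1 there is $D\subseteq L$ with $|D|\le r$ such that $P(D)$ contains some $t'\sim_L t$. Then for each $q\geq 1$ there is a set $D$ with $\|D\|\le 2r(r+2)q$ and $|P(D)|\ge\binom{2q}{q}/2^{r+1}$.*

*Proof.* Write $x_0=a$ and $x_{r+1}=b$. Fix a binary tree shape with $(r+2)q$ leaves. Let $\mathcal T$ be the set of patterns of this shape in which each of $x_0,\dots,x_{r+1}$ labels $q$ leaves. For $0\le j\le r$, let $\bar u^j$ send $x_h$ to $a$ if $h\le j$ and to $b$ otherwise. For $t\in\mathcal T$, put
$$L_t=\{t(\bar u^0),\dots,t(\bar u^r)\}.$$
These are $r+1$ distinct trees. Every letter is determined by its $r+1$ images under these substitutions, so $t'\sim_{L_t}t$ implies $t'=t$.

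Let $\mathcal D$ be the family of all proper subsets of the sets $L_t$. Suppose $D\subseteq L_t$ omits $t(\bar u^j)$. Only $\bar u^j$ distinguishes $x_j$ from $x_{j+1}$. So $D\subseteq L_{t''}$ for each of the $\binom{2q}{q}$ patterns $t''\in\mathcal T$ obtained by redistributing these two labels. Each $L_{t''}$ has $2^{r+1}$ subsets, whence
$$|\mathcal D|\le 2^{r+1}|\mathcal T|\Big/\binom{2q}{q}.$$
The sets $P(D)$ with $D\in\mathcal D$ cover $\mathcal T$, so one of them has the stated size. ∎

### 3.2 Terms of Higher Type

A term $M\in\mathrm{AL}^\beta$ *occurs in* $L$ if $PM\in L$ for some $P\in\mathrm{AL}^{\beta\to o}$.

**Definition 2.** Terms $M,M'\in\mathrm{AL}^\beta$ are *$L$-twins* if they have the same profile and, for every closed term $P$ of type $\beta\to o$, the trees $PM$ and $PM'$ have the same size and are equal whenever either belongs to $L$.

Let $\mathrm{Ext}^\beta(D)$ consist of all well-typed terms $Ct_1\dots t_l$ of type $\beta$, where $C$ is a container for $\beta$ and each $t_i$ belongs to $\mathrm{Pat}_{r_i}(D)$ for the appropriate $r_i$. This subset of $\mathrm{AL}^\beta$ is monotone in $D$. For fixed $\beta$ it is computable in polynomial time, by a procedure that does not involve $k$.

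**Lemma 2.** *Let $M\in\mathrm{AL}^\beta$.*

(i) *If $P\in\mathrm{AL}^{\beta\to o}$, then each stored tree context of $M$ has an instance that is a subtree of $PM$.*

(ii) *If $M$ occurs in $L$, there is $D\subseteq L$ with $|D|\le d(\beta)^2$ such that $\mathrm{Ext}^\beta(D)$ contains an $L$-twin of $M$.*

*Proof.* Let $M=M^\circ t_1\dots t_l$. For a closed $P$, let $V$ be the normal form of $P(M^\circ z_1\dots z_l)$, where the $z_i$ are fresh variables. It is a tree over $\Delta$ and the ranked symbols $z_i$. We obtain $PM$ by evaluating $V$ bottom-up with $z_i$ interpreted as $t_i$. Since patterns erase no argument, the value of every subtree of $V$ is a subtree of $PM$.

If $P$ is almost linear, normalization erases no free variable, so every $z_i$ occurs in $V$. This proves (i).

For (ii), part (i) allows us to apply Theorem 1 to each $t_i$. This gives patterns $t'_i$, using at most $d(\beta)^2$ examples in all. Let $D$ be the set of these examples and put $M'=M^\circ t'_1\dots t'_l\in\mathrm{Ext}^\beta(D)$. The profile of a pattern is determined by its signature and length, so $\mathrm{prof}(M')=\mathrm{prof}(M)$ by Fact 2.

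Now take any closed $P$ and compare the two evaluations of $V$. Since $t_i$ and $t'_i$ have equal lengths and variable counts, the two values have equal size at every node. Suppose $PM\in L$. We show by induction that the values are equal at every node. At a node labeled by a constant this is immediate. At a node labeled $z_i$, both evaluations have the same arguments $\bar u$, and $t_i(\bar u)$ is an $L$-subtree, so $t'_i(\bar u)=t_i(\bar u)$. Hence $PM'=PM$. The case $PM'\in L$ is symmetric. ∎

Write $L_\ell=\{T\in L\mid |T|\le\ell\}$ and $L_\infty=L$. Because Lemma 2 holds for every set of trees, we may apply it to $L_\ell$. This is how we control the size of examples.

## 4 Distributional Learning without Bounds on Copying

Fix $\Omega,n,m,k$ and a target language $L$. We say that $Q$ *accepts* $S$ if $QS\in L$. Let $\Theta$ consist of the types $\alpha\to o$ and $\alpha_1\to\dots\to\alpha_j\to\alpha_0$ with $\alpha,\alpha_i\in\Omega$ and $0\le j\le n$. Put
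$$d=\max_{\beta\in\Theta}d(\beta),\qquad \mathrm{Ext}(D)=\bigcup_{\beta\in\Theta}\mathrm{Ext}^\beta(D).$$
Note that $\lambda y.y\in\mathrm{Ext}(\varnothing)$.

### 4.1 The Finite Distributional Property

We treat the primal and dual approaches together, as Yoshinaka [14] did for context-free grammars. The use of profile sets, including conditions (W1) and (W2) below, comes from [7]. Defining the class through the validity of rules follows the "very weak" properties of [8].

A *descriptor* of type $\alpha\in\Omega$ is a triple $A=(X,\Pi,\Xi)$, marked as primal or dual. Here $\Pi$ and $\Xi$ are sets of profiles of types $\alpha$ and $\alpha\to o$, and $X$ is a set of terms with $1\le|X|\le m$.

- If $A$ is *primal*, then $X\subseteq\mathrm{AL}^\alpha$ and $\mathrm{prof}(X)\subseteq\Pi$. We put $\mathrm{Sub}(A)=X$. The set $\mathrm{Con}(A)$ consists of all $Q\in\mathrm{AL}^{\alpha\to o}$ with profile in $\Xi$ that accept every member of $X$.
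- If $A$ is *dual*, then $X\subseteq\mathrm{AL}^{\alpha\to o}$ and $\mathrm{prof}(X)\subseteq\Xi$. We put $\mathrm{Con}(A)=X$. The set $\mathrm{Sub}(A)$ consists of all $S\in\mathrm{AL}^\alpha$ with profile in $\Pi$ that are accepted by every member of $X$.

Consider a rule $A_0\leftarrow R(A_1,\dots,A_j)$ with $A_i=(X_i,\Pi_i,\Xi_i)$. It is *well sorted* if the following hold.

**(W1)** If $\mathrm{prof}(S_h)\in\Pi_h$ for $1\le h\le j$, then $\mathrm{prof}(RS_1\dots S_j)\in\Pi_0$.

**(W2)** For $1\le i\le j$, if $\mathrm{prof}(Q)\in\Xi_0$ and $\mathrm{prof}(S_h)\in\Pi_h$ for $h\ne i$, then the term (1) has its profile in $\Xi_i$.

By Fact 2, these conditions can be checked in a fixed finite table. A *refutation* of the rule is a tuple $(Q,S_1,\dots,S_j)$ such that
$$Q\in\mathrm{Con}(A_0),\qquad S_i\in\mathrm{Sub}(A_i)\ \ (1\le i\le j),\qquad Q(RS_1\dots S_j)\notin L.$$
The rule is *valid* if it is well sorted and has no refutation.

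The *test trees* of a refutation are those that must be queried to verify it:

- $Q(RS_1\dots S_j)$;
- $QS$ for $S\in X_0$, if $A_0$ is primal;
- $Q'S_i$ for $Q'\in X_i$, if $i\geq1$ and $A_i$ is dual.

The *size* of the refutation is the size of its largest test tree.

**Definition 3.** A grammar $\mathscr G\in\mathbb G(\Omega,n)$ for $L$ has the *$(k,m)$-finite distributional property* ($(k,m)$-FDP) if each nonterminal $p$ can be assigned a descriptor $A_p=(X_p,\Pi_p,\Xi_p)$ of its type so that:

(a) all members of $X_p$ occur in $L$;

(b) every rule becomes valid when each $p$ is replaced by $A_p$;

(c) for each initial $s$, we have $\mathrm{prof}(\lambda y.y)\in\Xi_s$ and $\mathrm{Sub}(A_s)\subseteq L$.

**Proposition 2.** *A grammar $\mathscr G\in\mathbb G(\Omega,n)$ has the $(k,m)$-FDP if each nonterminal $p$ has a set $X_p$, with $1\le|X_p|\le m$, satisfying one of the following conditions.*

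(K) *$X_p\subseteq\mathcal S(\mathscr G,p)$, and every $Q$ with profile in $\mathrm{prof}(\mathcal C(\mathscr G,p))$ that accepts all of $X_p$ accepts all of $\mathcal S(\mathscr G,p)$.*

(C) *$X_p\subseteq\mathcal C(\mathscr G,p)$, and every $S$ with profile in $\mathrm{prof}(\mathcal S(\mathscr G,p))$ that is accepted by all of $X_p$ belongs to $\mathcal S(\mathscr G,p)$.*

*Proof.* Take $\Pi_p=\mathrm{prof}(\mathcal S(\mathscr G,p))$ and $\Xi_p=\mathrm{prof}(\mathcal C(\mathscr G,p))$. Make $A_p$ primal in case (K) and dual in case (C). The rules are well sorted by Fact 2. In both cases $\mathrm{Sub}(A_p)\subseteq\mathcal S(\mathscr G,p)$, and each member of $\mathrm{Con}(A_p)$ accepts all of $\mathcal S(\mathscr G,p)$. This gives (b) and (c). Condition (a) holds because no nonterminal is useless. ∎

The usual *$m$-finite kernel property* and *$m$-finite context property* require (K) and (C), respectively, at every nonterminal and with the restriction on profiles omitted. Each implies the $(k,m)$-FDP for every $k$, so for these targets we may take $k=1$.

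The primal class of [7] requires (K) at every nonterminal, and in addition that the contexts, the rule terms and the members of the sets $X_p$ be $k$-bounded. The dual class of [7] requires (C) at every nonterminal, and that the substructures, the rule terms and the members of the sets $X_p$ be $k$-bounded. Proposition 2 covers both.

### 4.2 Learning Grammars with the Finite Distributional Property

**Algorithm.** A rule is *over* a set $K$ of terms if $R$ and all members of $X_0,\dots,X_j$ belong to $K$. For finite sets $K\subseteq W$ with $\lambda y.y\in K$, define $\mathcal G(K,W)\in\mathbb G(\Omega,n)$ as follows. Its nonterminals are the descriptors with $X\subseteq K$. Its only initial nonterminal is the dual descriptor
$$A_*=\bigl(\{\lambda y.y\},\ \text{all profiles of type }o,\ \{\mathrm{prof}(\lambda y.y)\}\bigr).$$
Its rules are the well-sorted rules over $K$ that have no refutation with all components in $W$. Membership queries decide which rules these are. Nonterminals and rules are listed in a fixed order.

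The main loop is the customary one [1,7,13].

```
Algorithm 1. Learning grammars in G(Ω,n) with the (k,m)-FDP

Input:  a positive presentation T1, T2, ... of L; a membership oracle for L
Output: a sequence of grammars

D := ∅;  K := Ext(∅);  Ĝ := G(K,K)
for i = 1, 2, ... do
    D := D ∪ {Ti};  W := Ext(D)
    if D ⊄ O(Ĝ) then K := W
    Ĝ := G(K,W);  output Ĝ
```

**Lemma 3.** *If all rules of $\mathcal G(K,W)$ are valid, then $\mathcal O(\mathcal G(K,W))\subseteq L$.*

*Proof.* For a descriptor $A=(X,\Pi,\Xi)$, let $[\![A]\!]$ be the set of terms with profile in $\Pi$ that are accepted by all of $\mathrm{Con}(A)$. We first note:
$$\text{if }\mathrm{prof}(Q)\in\Xi\text{ and }Q\text{ accepts all of }\mathrm{Sub}(A),\text{ then }Q\text{ accepts all of }[\![A]\!].\tag{3}$$
Indeed, if $A$ is primal then such a $Q$ lies in $\mathrm{Con}(A)$, and if $A$ is dual then $[\![A]\!]=\mathrm{Sub}(A)$.

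Take a valid rule and $Q\in\mathrm{Con}(A_0)$. We show by induction on $i$ that $Q(RS_1\dots S_j)\in L$ whenever $S_h\in[\![A_h]\!]$ for $h\le i$ and $S_h\in\mathrm{Sub}(A_h)$ for $h>i$. For $i=0$ this is validity. For the step, fix all arguments except the $i$th. The context (1) has its profile in $\Xi_i$ by (W2), and accepts all of $\mathrm{Sub}(A_i)$ by the induction hypothesis. By (3), it accepts all of $[\![A_i]\!]$.

The case $i=j$, together with (W1), shows that $R$ maps $[\![A_1]\!]\times\dots\times[\![A_j]\!]$ into $[\![A_0]\!]$. Hence every term derived from $A$ lies in $[\![A]\!]$. Finally, $[\![A_*]\!]=L$. ∎

Call two descriptors $L_\ell$-twins if they have the same mark and profile sets, and each term in either one has an $L_\ell$-twin in the other. Call two rules $L_\ell$-twins if their terms $R$ and their corresponding descriptors are. If one of two twin rules is well sorted, so is the other.

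**Lemma 4.** *Let $\ell\le\infty$, let $\rho,\rho'$ be $L_\ell$-twin rules, and let $(Q,S_1,\dots,S_j)$ be a refutation of $\rho$ of size at most $\ell$. Let $Q',S'_1,\dots,S'_j$ be $L_\ell$-twins of its components, with $Q'\in X'_0$ if $A'_0$ is dual and $S'_i\in X'_i$ if $A'_i$ is primal. Then $(Q',S'_1,\dots,S'_j)$ is a refutation of $\rho'$.*

*Proof.* All profiles are unchanged. Each new test tree arises from an old one by replacing terms by $L_\ell$-twins, one at a time. Each replacement preserves the size of the tree and its membership in $L_\ell$. As that size is at most $\ell$, it also preserves membership in $L$. ∎

**Lemma 5.** *If a rule over $K$ has a refutation of size $\ell$, there is $D\subseteq L_\ell$ with $|D|\le(n+1)d^2$ such that the rule has a refutation with all components in $K\cup\mathrm{Ext}(D)$.*

*Proof.* If $A_0$ is dual then $Q\in K$, and if $A_i$ is primal then $S_i\in K$. Keep these components. Since the sets $X_i$ are nonempty, every other component takes part in a test tree belonging to $L$, and hence occurs in $L_\ell$. Apply Lemma 2(ii) to $L_\ell$ to replace each such component by a twin, using at most $d^2$ examples for each. Then apply Lemma 4 with $\rho'=\rho$. ∎

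From now on, let $L$ be generated by $\mathscr G_*\in\mathbb G(\Omega,n)$ with the $(k,m)$-FDP, witnessed by descriptors $A_p$. Let $\gamma$ be the number of its rules plus $m$ times the number of its nonterminals.

**Lemma 6.** *Let $\ell\le\infty$ be such that all rule terms of $\mathscr G_*$ and all members of the sets $X_p$ occur in $L_\ell$. There is $D_\ell\subseteq L_\ell$ with $|D_\ell|\le d^2\gamma$ such that every tree in $L_\ell$ is derivable from $A_*$ by well-sorted rules over $\mathrm{Ext}(D_\ell)$ that have no refutation of size at most $\ell$.*

*In particular, $L\subseteq\mathcal O(\mathcal G(K,W))$ whenever $\mathrm{Ext}(D_\infty)\subseteq K\subseteq W$.*

*Proof.* Replace each $p$ by $A_p$ in the rules of $\mathscr G_*$. For each rule whose left-hand side was an initial nonterminal $s$, add a copy with left-hand side $A_*$.

These copies are valid. Condition (W1) is trivial, and (W2) is inherited because $\mathrm{prof}(\lambda y.y)\in\Xi_s$. If $S_i\in\mathrm{Sub}(A_i)$ for all $i$, then $RS_1\dots S_j\in[\![A_s]\!]$ by validity of the original rule, and $[\![A_s]\!]\subseteq L$ by (3) and Definition 3(c). So we have a set of valid rules that derives all of $L$ from $A_*$.

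Apply Lemma 2(ii) to $L_\ell$ and to each of the at most $\gamma$ terms named in the hypothesis. Let $D_\ell$ collect the examples used. Replace these terms by their twins, leaving $A_*$ unchanged. The resulting rules are well sorted and are over $\mathrm{Ext}(D_\ell)$. None has a refutation of size at most $\ell$, for Lemma 4 would turn it into a refutation of the original rule.

Finally, take a derivation of $T\in L_\ell$ and replace the occurrences of rule terms by their twins one at a time. By Definition 2, the derived tree remains $T$ at each step.

The hypothesis holds for $\ell=\infty$, by Definition 3(a) and because no rule is useless. In that case the new rules are valid, so they belong to $\mathcal G(K,W)$ whenever they are over $K$. ∎

**Theorem 2.** *Fix $\Omega,n,m,k$. If $L$ has a grammar in $\mathbb G(\Omega,n)$ with the $(k,m)$-FDP, then on every positive presentation of $L$, Algorithm 1 converges to a grammar for $L$. Moreover:*

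(i) *Each update, including the writing of all queried trees, takes time $O(\|D\|^e)$, where $e$ depends only on $\Omega,n,m$.*

(ii) *There is a set of at most $d^2\gamma$ examples after whose arrival $K$ is reassigned at most once. From such a reassignment on, every conjecture generates all of $L$.*

(iii) *For each invalid rule of a conjecture, there is a set of at most $(n+1)d^2$ examples whose arrival removes the rule permanently. None of them is larger than the smallest refutation of the rule.*

*Proof.* For (i), the sets $K\subseteq W=\mathrm{Ext}(D)$ have polynomial total size and are computed in polynomial time. There are $O(|K|^m)$ descriptors and $O(|K|^{m(n+1)+1})$ candidate rules. Each rule is tested against at most $|W|^{n+1}$ tuples. Each tuple has boundedly many test trees, which are computed in polynomial time from their skeletons. The test $D\subseteq\mathcal O(\hat{\mathscr G})$ is polynomial by Fact 3. The parameter $k$ affects only the number of profile sets and the finite tables, and so only the constant factor.

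For (ii), take $D_\infty$ from Lemma 6. If $K$ is reassigned when $D_\infty\subseteq D$, then this and all later conjectures generate all of $L$, so no further reassignment occurs.

Part (iii) follows from Lemma 5, since $W$ contains $K$ and never shrinks.

It remains to prove convergence. By (ii), $K$ is eventually constant. From then on the finite set of rules can only decrease, so the conjectures converge to some $\hat{\mathscr G}$. All its rules are valid by (iii), and Lemma 3 gives $\mathcal O(\hat{\mathscr G})\subseteq L$. If some $T\in L$ were missing from $\mathcal O(\hat{\mathscr G})$, then $K$ would be reassigned at every sufficiently late stage, contrary to (ii). ∎

The bound in (ii) is $d^2$ times the corresponding bound in [7]. We do not bound the size of these examples in terms of $\mathscr G_*$. Lemma 6 gives a relative bound: once all the target's terms occur in $L_\ell$, examples of size at most $\ell$ supply rules that cover $L_\ell$ and pass all tests of size at most $\ell$. As in [7], the number of invalid rules to be removed is polynomial in the size of the data from which $K$ was last computed.

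### 4.3 A Language That Needs Unbounded Copying on Both Sides

We finish by showing that the gain concerns languages as well as grammars. Let $f,g,h$ be binary symbols and $a$ a nullary one. Write $\hat f=\lambda x.fxx$, and define $\hat g,\hat h$ likewise. Put
$$T_i=\hat f^{\,i}(\hat g^{\,i}(\hat h^{\,i}a)),\qquad L^\dagger=\{T_i\mid i\ge0\}.$$
A *branch word* of a tree is the sequence of labels from the root to a leaf. Thus $T_i$ is the unique tree all of whose branch words are $f^ig^ih^ia$.

**Theorem 3.** *The language $L^\dagger$ has an almost linear ACG with the 2-finite kernel property. For no $k$ does it have a substructure-$k$-bounded or a context-$k$-bounded almost linear ACG. It is not an IO context-free tree language.*

*Proof.* **The grammar.** Let $\tau=o\to o$. Take an initial nonterminal $s$ and a nonterminal $p$ of type $(\tau\to\tau\to\tau\to o)\to o$. Define
$$\begin{aligned}
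U_i&=\lambda w.\,w\,\hat f^{\,i}\,\hat g^{\,i}\,\hat h^{\,i},\\
R&=\lambda yw.\,y\bigl(\lambda u_1u_2u_3.\,w(\hat f\circ u_1)(\hat g\circ u_2)(\hat h\circ u_3)\bigr),\\
R'&=\lambda y.\,y\bigl(\lambda u_1u_2u_3.\,u_1(u_2(u_3a))\bigr).
\end{aligned}$$
The rules are $p\leftarrow U_0$, $p\leftarrow R(p)$ and $s\leftarrow R'(p)$. They generate $L^\dagger$, since $RU_i=U_{i+1}$ and $R'U_i=T_i$.

For $s$, take $X_s=\{T_1\}$. The tree $T_1$ is not a proper subtree of any $T_i$, so only $\lambda y.y$ accepts it.

For $p$, take $X_p=\{U_0,U_1\}$. Suppose $QU_0=T_j$ and $QU_1=T_{j'}$. Let $V=Q(\lambda w.wz_1z_2z_3)$, a tree with additional unary symbols $z_1,z_2,z_3$. The branch words of $QU_i$ arise from those of $V$ by substituting $f^i,g^i,h^i$ for $z_1,z_2,z_3$. The cases $i=0,1$ show that each branch word of $V$ lies in $\{f,z_1\}^*\{g,z_2\}^*\{h,z_3\}^*a$, with $j$ occurrences of each of $f,g,h$ and $j'-j$ of each of $z_1,z_2,z_3$. Hence $QU_i=T_{j+i(j'-j)}\in L^\dagger$ for all $i$.

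**Unboundedness.** Let $\mathscr G$ be any almost linear ACG for $L^\dagger$, with useless symbols removed, and fix $k$. Let $\delta(M)$ be the largest number of $f$'s on a branch of a stored tree context of $M$, or $0$ if there is none. Call $M$ *anchored* if one of its stored tree contexts has a variable-free subterm with root $f$. There are constants $c,c'\ge1$ such that the following hold, where $Q$ and $S$ are a context and a substructure of the same nonterminal.

1. $\delta(QS)\le c\max(1,\delta(Q),\delta(S))$. Likewise $\delta(R''S_1\dots S_j)\le c\max(1,\delta(S_1),\dots,\delta(S_j))$ for each rule term $R''$ of $\mathscr G$.
2. $\delta(QS)\ge\max(\delta(Q),\delta(S))$.
3. If $Q$ or $S$ is anchored, that term alone determines the $i$ with $QS=T_i$.
4. An unanchored $k$-bounded context or substructure $M$ of $\mathscr G$ has $\delta(M)\le c'$.

Item 1 holds because there are finitely many rules and skeletons. Items 2 and 3 follow from Lemma 2(i). For item 3, note that each subtree of $T_i$ with root $f$ has exactly $i$ occurrences of $g$ on every branch.

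For item 4, take a branch with $q\geq1$ occurrences of $f$ in a stored $r$-pattern of $M$. Some instance of the pattern is a subtree of some $T_i$, so these are the first $q$ nodes of the branch. Each of the first $q-1$ has an off-branch child whose instance has root $f$. The subterm at that child contains a variable, since $M$ is unanchored. Thus $q-1\le kr$, and $r$ is bounded by the types in $\mathscr G$.

Suppose $\mathscr G$ is substructure-$k$-bounded. In a derivation of $T_i$ with $i\ge1$, the substructure at the root is anchored. Choose a lowest node with an anchored substructure $S^{(i)}$, and let $Q^{(i)}$ be its context. By items 4 and 1, $\delta(S^{(i)})$ is bounded independently of $i$. Since $\delta(T_i)=i$, item 1 gives $\delta(Q^{(i)})\to\infty$. Some nonterminal labels the chosen node for infinitely many indices. Pick two of them, $i$ and $j$, with $\delta(Q^{(j)})>i$. Then $Q^{(j)}S^{(i)}=T_i$ by item 3, contradicting item 2.

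Suppose instead that $\mathscr G$ is context-$k$-bounded. By items 3 and 2, there is a constant $b$ that bounds $\delta(S)$ for all substructures $S$ of those nonterminals that have an anchored context. Take a derivation of $T_i$ with $i>c^2\max(b,c')$. If a node has an unanchored context, then its substructure has $\delta\ge i/c$, by items 4 and 1. By item 1 again, the node has a child whose substructure has $\delta\ge i/c^2>b$. That child's context is therefore unanchored too. The root context $\lambda y.y$ is unanchored, so the derivation has an infinite path, which is impossible.

**IO grammars.** The branch words of an IO context-free tree language form a context-free language. Indeed, one passes to a grammar that deletes no arguments [4] and has no useless symbols. A single branch is then followed by a string grammar that has, for each tree nonterminal, one nonterminal per argument place and one for branches that end inside it. The branch words of $L^\dagger$ form $\{f^ig^ih^ia\mid i\ge0\}$, which is not context-free. ∎
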